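# The Minimax Rate for the Social Optimum of Non-convex Cooperative Aggregative Games: Linear Speedup in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how fast $n\ge2$ agents can reach the social optimum of a smooth non-convex cooperative aggregative game from noisy gradients. With decisions in $\mathbb R^d$ and $k$ gradient evaluations per agent, the minimax gap in average cost is

$$\mathcal R(n,k)=(nk)^{-\frac1{d+1}}+k^{-\frac2{d+2}}+k^{-\frac12}.$$

A distributed multilevel algorithm attains this rate over random time-varying networks. For $d\ge2$ the speedup is linear in $n$ up to $n=k^{d/(d+2)}$, although the agents' costs are unrelated. Beyond that point the game is no harder than $n$ uncoupled problems. A restarted version converges almost surely at a polynomial rate.

**Index Terms:** cooperative aggregative game, social optimum, non-convex, minimax rate, linear speedup.

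## I. Introduction

In an aggregative game, each agent's cost depends on its own decision and on the average of all decisions. Distributed methods for Nash equilibria of such games are well developed [1]. Cooperating agents want the social optimum instead, which minimizes the sum of their costs.

For strongly convex social costs, gradient tracking finds this optimum at a linear rate [2], and gradient-free variants exist [3]. Without convexity, tracking methods reach stationary points [4]. Global methods are available when the costs are known. Dynamic programming over the aggregate handles finite games [5], and sum-of-squares hierarchies select welfare-maximizing equilibria of polynomial games [6]. Shapley–Folkman relaxations handle large populations [7], [8], but leave a gap that depends on $n$ and does not shrink with further work.

With noisy gradients, the standard global method is annealing [9], which was extended to networks in [10], [11]. The work closest to ours is by Wang, Geng, Chen and Zhao [12], who proposed distributed annealing for non-convex cooperative aggregative games. Their main theorem asserts weak convergence to the social optimum. It gives no rate, and it requires all gradients to stay within a bounded distance of the gradient of one common function. As Example 1 shows, its update direction also needs to be changed.

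Minimax rates for noisy global optimization have been studied for a single function [13], and federated methods exist for agents sharing one decision [14]. Here the social cost has $nd$ variables, and an agent's observations say nothing about any other agent's cost. We know of no earlier result giving the optimal joint dependence on $n$ and $k$. Our contributions are the following.

- **(a)** We design a distributed algorithm with gap $\mathcal R(n,k)$ up to logarithms. It keeps the network model and the noise moment conditions of [12]. On the costs, it needs only Lipschitz gradients and the existence of an optimum. With restarts it converges almost surely.
- **(b)** We prove a matching lower bound for all $n\ge2$ and $k\ge1$, on games that satisfy the assumptions of [12]. Agents who learn their costs separately and then pool the results cannot beat $k^{-1/(d+1)}$, however many they are.
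- **(c)** We prove a separable min–max formula for non-convex problems with a prescribed aggregate. Its error is proportional to the uncertainty about the costs rather than to their non-convexity. This lets a small sample of agents evaluate an aggregate for everyone, even below the Shapley–Folkman gap.

Section II formulates the problem and Section III presents the algorithm. Section IV proves the upper and lower bounds. Section V treats an example, Section VI concludes, and the Appendix proves the min–max formula.

## II. Preliminaries

Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line.

### A. Communication Model

The agents $1,\dots,n$, with $n\ge2$, communicate at iteration $k$ over an undirected graph with Laplacian $L^k$.

**Assumption 1.** The $L^k$ are identically distributed, each is independent of the past, and $\bar L=\mathbb E L^k$ satisfies $\lambda_2(\bar L)>0$.

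Let $\Delta\le n-1$ bound the degrees, and let $\chi\ge\Delta/\lambda_2(\bar L)$. A message is *flooded* if every agent holding it forwards it to its neighbours at each iteration. The next lemma is the usual gossip estimate [15].

**Lemma 1.** After $t$ iterations of flooding, some agent lacks the message with probability at most $n^2e^{-t/(2\chi)}$.

*Proof.* The matrix $W^k=I-L^k/(2\Delta)$ satisfies $0\preceq W^k\preceq I$. For $z\perp\mathbf 1$ we therefore have $W^kz\perp\mathbf 1$ and

$$\mathbb E\|W^kz\|^2\le z^\top\mathbb E[W^k]z\le\big(1-1/(2\chi)\big)\|z\|^2.$$

Apply $t$ such matrices to $e_j-\mathbf 1/n$, where $j$ is the sender. The coordinate of an uninformed agent remains $-1/n$, so Markov's inequality gives the claim. ∎

### B. Problem Formulation

Agent $i$ chooses $x_i\in\mathbb R^d$ and pays $g_i(x_i,\bar x)$, where $\bar x=\frac1n\sum_jx_j$.

**Definition 1.** A *social optimum* is a global minimizer over $\mathbb R^{nd}$ of

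$$F(\boldsymbol x)=\frac1n\sum_{i=1}^ng_i(x_i,\bar x).$$

The minimum is denoted by $F^*$, and $F(\boldsymbol x)-F^*$ is the *gap* of $\boldsymbol x$.

**Assumption 2.** Each $\nabla g_i$ is $L$-Lipschitz on $\mathbb R^{2d}$, and a social optimum exists.

At iteration $k$, agent $i$ may *query* one point $z_i^k\in\mathbb R^{2d}$ and observe $\nabla g_i(z_i^k)+\varsigma_i^k$. Let $\mathcal H^k$ be the history up to and including the choice of these points.

**Assumption 3.** $\mathbb E[\varsigma_i^k\mid\mathcal H^k]=0$ and $\mathbb E[\|\varsigma_i^k\|^2\mid\mathcal H^k]\le\sigma^2$.

A query returns both partial gradients. The update in [12] uses only the combination $\nabla_1g_i+\frac1n\nabla_2g_i$, which is not enough.

**Example 1.** Let $d=1$ and $g_i(x,y)=x^2+2y$. The assumptions of [12] hold with common function $x^2$. With exact gradients, the update of [12] is

$$x_i^{k+1}+\tfrac1n=(1-2\alpha^k)\big(x_i^k+\tfrac1n\big)+\gamma^k\iota_i^k,$$

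where $\alpha^k\asymp1/k$, $(\gamma^k)^2\asymp1/(k\log\log k)$, and the $\iota_i^k$ are independent standard Gaussians. Since $\sum\alpha^k=\infty$ and $(\gamma^k)^2=o(\alpha^k)$, we get $x_i^k\to-1/n$ in mean square.

The social optimum is $x_i=-1$, and the common function is minimized at $0$. Thus [12, Theorem 2] does not hold as stated. The costs $x^2+2x/n$ give the same combination of gradients but have optimum $x_i=-1/n$. No method that sees only this combination can solve both games.

Call a game *normalized* if $L=\sigma=1$, all $\|\nabla g_i(0,0)\|\le1$, and some social optimum lies in $[-1,1]^{nd}$. Under Assumptions 2 and 3, the rescaled costs

$$K^{-3}g_i(Kx,Ky)\tag{1}$$

are normalized for every sufficiently large $K$. We work with normalized games except in Corollary 1, and we subtract constants so that $g_i(0,0)=0$.

## III. Algorithm Design

Fix an integer $M\ge1$ and put

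$$\epsilon=4^{-M},\quad\kappa=\log_2(n/\epsilon),\quad X=\epsilon\mathbb Z^d\cap[-1,1]^d,\quad Y=\{\bar x:\boldsymbol x\in X^n\}.$$

The notation $\tilde O$ hides a factor $C\kappa^C$. Let $u_i(x,y)=g_i(x,y)-g_i(0,y)$. On $[-1,1]^{2d}$ we have $\|\nabla g_i\|\le1+\sqrt{2d}$ and $|u_i|\le3d$.

The best cost compatible with an aggregate $y\in Y$ is

$$V(y)=\frac1n\sum_ig_i(0,y)+\min_{\boldsymbol x\in X^n,\ \bar x=y}\frac1n\sum_iu_i(x_i,y).\tag{2}$$

Rounding a social optimum to the grid gives

$$\min_YV\le F^*+C\epsilon.\tag{3}$$

The agents first share the work of estimating $V$. They then choose their decisions for the best aggregate only.

### A. Local Surveys

A *slab of level $\ell$ with $q$ long sides* is a product of $2d$ subintervals of $[-1,1]$. Of these, $q$ designated ones equal $[-1,1]$, and the others have length at most $2^{1-\ell}$. We call the following procedure a *survey*.

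**Lemma 2.** Let $0\le\ell\le M$, and let $S$ be such a slab. With $\tilde O(2^{\ell\max\{4,q+2\}})$ queries, agent $i$ can compute a function $\hat g$ on $S$, described by $C2^{q\ell}$ real numbers, such that

$$\big|\hat g(z)-\hat g(z')-g_i(z)+g_i(z')\big|\le C_14^{-\ell}\quad\text{for all }z,z'\in S.\tag{4}$$

Given the past, (4) fails with probability at most $(\epsilon/n)^{d+3}$. Here $C_1\ge1$ depends only on $d$.

*Proof.* We use medians of means [16]. Suppose successive observations have a fixed conditional mean and conditional variance at most $s^2$. The average of a batch of $\lceil16s^2/a^2\rceil$ observations errs by more than $a$ with conditional probability at most $1/16$. The median of $N$ successive batch averages, with $N$ odd, does so with probability at most $2^N16^{-N/2}=2^{-N}$.

For $0\le j\le\ell$, halve the long sides $j$ times to obtain $2^{qj}$ boxes of generation $j$. For $j\ge1$, join the centre $z'$ of each box to the centre $z$ of its parent. Query a uniform point of this segment and take the inner product with $z'-z$. The result has mean $g_i(z')-g_i(z)$ and variance at most

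$$\|z'-z\|^2+\|z'-z\|^4\le C4^{-j}.$$

Estimate each such increment within $4^{-\ell}/(\ell+1)$. Also estimate each gradient coordinate at each centre of generation $\ell$ within $2^{-\ell}$. There are at most $C2^{q\ell}$ estimates, so $N=O(\kappa)$ suffices. The number of queries is at most

$$CN\Big[(\ell+1)^216^\ell\sum_{j\le\ell}2^{(q-2)j}+2^{(q+2)\ell}\Big].$$

On a box of generation $\ell$, let $\hat g$ be affine with the estimated gradient. Its value at the centre is the sum of the estimated increments from the centre $z_0$ of $S$. Every point of the box is within $\sqrt{2d}\,2^{-\ell}$ of its centre. Taylor's formula gives $|\hat g-g_i+g_i(z_0)|\le C4^{-\ell}$, which implies (4). ∎

### B. Separating the Agents

The constrained minimum in (2) is not an average over agents, so it cannot be estimated directly from a sample of them. The next result removes this obstacle. A *tariff* is a list $\psi=(\psi_1,\dots,\psi_n)$ of functions $X\to\mathbb R\cup\{+\infty\}$, none identically $+\infty$.

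**Proposition 1.** Let $y\in Y$, $\delta\ge\epsilon$, and $f_1,\dots,f_n:X\to[-3d,3d]$. From these data one can compute, in $\exp(C\kappa^4)$ operations, a nonempty family $\mathcal P$ of nonempty sets of tariffs with the following properties. There are at most $\exp(C\kappa^4)$ tariffs in total. For all $u_i:X\to\mathbb R$ with $|u_i-f_i|\le\delta$,

$$\bigg|\min_{\boldsymbol x\in X^n,\ \bar x=y}\frac1n\sum_iu_i(x_i)-\min_{\Pi\in\mathcal P}\max_{\psi\in\Pi}\frac1n\sum_i\min_{z\in X}\big[u_i(z)+\psi_i(z)\big]\bigg|\le C\delta\min\Big\{1,\frac{\kappa^3}n\Big\}.$$

The proof is in the Appendix.

### C. The Algorithm

Partition the aggregate space $[-1,1]^d$ into nested dyadic *cells*, with $2^{d\ell}$ cells at level $\ell$. Give each cell of level $\ell$ a distinct address of $d\ell$ bits that extends its parent's address. For $d\ge2$ and $0\le\ell\le M$, set

$$\beta_\ell=\min\Big\{d\ell,\ \max\big\{0,\lfloor\log_2(n/\kappa^6)\rfloor-4(M-\ell)\big\}\Big\}.$$

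For $d=1$, set all $\beta_\ell=0$. Let $p_\ell=2^{-\beta_\ell}$, and let $\ell_0$ be the last level with $\beta_\ell=0$. Then

$$p_\ell\le p_{\ell-1}\le Cp_\ell,\qquad np_\ell\ge\kappa^616^{M-\ell}\qquad(\ell_0<\ell\le M).\tag{5}$$

**Algorithm 1 (distributed multilevel search, agent $i$).**

1. Survey $\{0\}\times[-1,1]^d$ at level $M$, and set $\hat w_i(y)=\hat g(0,y)-\hat g(0,0)$.
2. Start with an empty bit string. For $\ell=\ell_0,\dots,M$:
   - Extend the string to length $\beta_\ell$ with fresh fair bits.
   - For each cell $E$ of level $\ell$ whose address begins with the string, survey $[-1,1]^d\times E$ at level $\ell$.
   - On these slabs set $\hat u_i^\ell(x,y)=\hat g(x,y)-\hat g(0,y)$, clipped to $[-3d,3d]$.
3. Flood the string and all survey results.
4. Compute $\hat y\in\arg\min_Y\hat V$, with $\hat V$ given by (7).
5. Survey $[-1,1]^d\times\{\hat y\}$ at level $M$ and flood the result. Set $\tilde u_i(x)=\hat g(x,\hat y)-\hat g(0,\hat y)$.
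6. Minimize $\sum_j\tilde u_j(x_j)$ over $\boldsymbol x\in X^n$ with $\bar x=\hat y$, by dynamic programming over partial sums. Play the $i$-th component of the minimizer $\hat{\boldsymbol x}$.

For $d=1$, Step 2 is a single survey of $[-1,1]^2$ at level $M$, with $q=2$. All other surveys have $q=d$.

All agents follow the same deterministic timetable and break ties by the same rule. Each flood lasts $\lceil C\chi\kappa\rceil$ iterations, with $C$ large. An agent that misses a message plays $0$.

It remains to define $\hat V$. Let $I_\ell(y)$ be the set of agents that surveyed the cell of level $\ell$ containing $y$. The set $I_{\ell_0}(y)$ contains everyone. The bits drawn at level $\ell$ retain each member of $I_{\ell-1}(y)$ in $I_\ell(y)$ independently with probability $p_\ell/p_{\ell-1}$, and admit no one else.

Let $\mathcal P(y)$ be given by Proposition 1 for $f_i=\hat u_i^{\ell_0}(\cdot,y)$ and $\delta=C_14^{-\ell_0}$. For a tariff $\psi$ and $i\in I_\ell(y)$, write $h_i^\ell=\min_{z\in X}[\hat u_i^\ell(z,y)+\psi_i(z)]$. Define

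$$\hat D(y,\psi)=\frac1n\sum_ih_i^{\ell_0}+\sum_{\ell=\ell_0+1}^M\frac1{np_\ell}\sum_{i\in I_\ell(y)}\big(h_i^\ell-h_i^{\ell-1}\big),\tag{6}$$

$$\hat V(y)=\frac1n\sum_i\hat w_i(y)+\min_{\Pi\in\mathcal P(y)}\max_{\psi\in\Pi}\hat D(y,\psi).\tag{7}$$

**Remark 1.** Formula (6) is a multilevel Monte Carlo estimator in the sense of Heinrich and Sindambiwe [17] and Giles [18], with agents as the samples. Each aggregate is examined coarsely by many agents and finely by few.

## IV. Main Results

We first show that $\hat V$ tracks $V$. We then prove convergence to the social optimum and show that the rate is optimal.

### A. Uniform Estimation of $V$

**Theorem 1.** For a normalized game, with probability at least $1-\epsilon/2$,

$$\max_{y\in Y}|\hat V(y)-V(y)|\le C\epsilon.$$

*Proof.* The whole algorithm makes at most $4n\epsilon^{-d/2}$ surveys. By Lemma 2, all satisfy (4) except with probability $\epsilon/8$.

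For $\ell>\ell_0$, the size $|I_\ell(y)|$ is binomial with mean $np_\ell\ge\kappa^6$. Since $|Y|\le(3n/\epsilon)^d$, Chernoff's bound gives, except with probability $\epsilon/8$,

$$|I_\ell(y)|\le Cnp_\ell\quad\text{for all }y\in Y,\ \ell_0\le\ell\le M.\tag{8}$$

Fix $y$ and a tariff $\psi$ from $\mathcal P(y)$. Put

$$h_i=\min_{z\in X}[u_i(z,y)+\psi_i(z)],\qquad \xi_i^\ell=h_i^\ell-h_i,\qquad A_\ell(\xi)=\frac1{np_\ell}\sum_{i\in I_\ell(y)}\xi_i.$$

When (4) holds, $|\xi_i^\ell|\le C_14^{-\ell}$. Rearranging (6) gives

$$\hat D(y,\psi)-\frac1n\sum_ih_i=A_M(\xi^M)+\sum_{\ell=\ell_0+1}^M\big[A_{\ell-1}(\xi^{\ell-1})-A_\ell(\xi^{\ell-1})\big].\tag{9}$$

By (8), the first term is at most $C\epsilon$ in absolute value.

For the term with index $\ell$, condition on the history just before the bits of level $\ell$ are drawn. This fixes the tariffs, $I_{\ell-1}(y)$ and $\xi^{\ell-1}$. Suppose that (4) and (8) hold at level $\ell-1$, which is an event determined by this history.

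By (5), the term is then a sum of at most $Cnp_\ell$ independent centred variables, each bounded by $C4^{-\ell}/(np_\ell)$. By Hoeffding's inequality, except with probability $2e^{-t}$, its absolute value is at most

$$C4^{-\ell}\sqrt{t/(np_\ell)}\le C\epsilon\sqrt t/\kappa^3.$$

There are at most $\exp(C\kappa^4)$ triples $(y,\psi,\ell)$. Taking $t$ to be a large multiple of $\kappa^4$ makes the total failure probability at most $\epsilon/8$. Each term is then at most $C\epsilon/\kappa$ in absolute value. Since $M\le\kappa$, (9) is bounded by $C\epsilon$ uniformly in $y$ and $\psi$. Taking maxima and minima preserves this bound.

The error in Proposition 1 is at most $C4^{-\ell_0}\min\{1,\kappa^3/n\}$. If $\ell_0=M$, this is at most $C\epsilon$. Otherwise (5) gives $n\ge\kappa^616^{M-\ell_0-1}$, so

$$4^{-\ell_0}\kappa^3/n\le16\cdot4^{\ell_0-M}\epsilon\le4\epsilon.$$

Finally, $|\hat w_i(y)-g_i(0,y)|\le C_1\epsilon$. Comparing (2) with (7) completes the proof. ∎

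### B. Convergence to the Social Optimum

Define

$$\mathcal Q(n,\epsilon)=\frac{\epsilon^{-(d+1)}}n+\epsilon^{-(d+2)/2}+\epsilon^{-2}.$$

**Theorem 2.** Under Assumptions 1–3, for a normalized game, Algorithm 1 satisfies

$$\mathbb P\big(F(\hat{\boldsymbol x})-F^*\le C\epsilon\big)\ge1-\epsilon,\qquad\mathbb EF(\hat{\boldsymbol x})-F^*\le C\epsilon.$$

It uses $\tilde O(\mathcal Q(n,\epsilon))$ queries per agent and $\tilde O(\mathcal Q(n,\epsilon)+\chi)$ iterations. If each agent may send only one real number per iteration, $\tilde O((1+\chi n\epsilon)\mathcal Q(n,\epsilon))$ iterations suffice.

*Proof.* Let $d\ge2$. At level $\ell$ each agent surveys

$$2^{d\ell}p_\ell\le1+2\kappa^62^{d\ell}16^{M-\ell}/n$$

slabs. By Lemma 2, the queries used and the numbers stored at this level are, respectively,

$$\tilde O\big(2^{(d+2)\ell}+2^{(2d-2)\ell}16^M/n\big),\qquad\tilde O\big(2^{d\ell}+2^{(2d-4)\ell}16^M/n\big).$$

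Both expressions are largest at $\ell=M$. Steps 1 and 5 add one survey each. So each agent makes $\tilde O(\mathcal Q)$ queries and has $\tilde O(\epsilon\mathcal Q)$ numbers to flood. For $d=1$, three surveys with $q\le2$ give the same bounds.

The two flooding stages take $\tilde O(\chi)$ iterations. With scalar messages, flood the $\tilde O(n\epsilon\mathcal Q)$ numbers one after another in a fixed order. In either case there are at most $(n/\epsilon)^C$ messages. By Lemma 1, all arrive except with probability $\epsilon/8$.

Suppose that all messages arrive, the surveys of Step 5 succeed, and the bound of Theorem 1 holds. This has probability at least $1-\epsilon$. All agents then compute the same $\hat y$ and $\hat{\boldsymbol x}$. By (4), Theorem 1 and (3),

$$F(\hat{\boldsymbol x})\le V(\hat y)+2C_1\epsilon\le\min_YV+C\epsilon\le F^*+C\epsilon.$$

The played profile always lies in $[-1,1]^{nd}$, where the gap is at most $C$. This gives the bound in expectation. ∎

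To handle unknown constants, run Algorithm 1 in epochs $M=1,2,\dots$ with scalar messages. In epoch $M$, use the rescaling (1) with $K=M$, and use $M$ in place of $\chi$. Let $\boldsymbol x^k$ be the last completed output at iteration $k$, in the original units.

**Corollary 1.** For any fixed game and network satisfying Assumptions 1–3, almost surely

$$F(\boldsymbol x^k)-F^*=O\big(k^{-1/(d+1)}\log^Ck\big).$$

If $F$ is coercive, the distance from $\boldsymbol x^k$ to the set of social optima tends to $0$ almost surely.

*Proof.* Theorem 2 applies to all sufficiently late epochs. By the Borel–Cantelli lemma, almost surely the output of every sufficiently late epoch $M$ has gap at most $CM^34^{-M}$.

Epoch $M$ lasts at least $4^M$ and at most $C_nM^C4^{(d+1)M}$ iterations, where $C_n$ depends only on $n$ and $d$. During epoch $M+1$ we thus have $4^M\le k\le C_n'M^C4^{(d+1)M}$, which gives the rate. The last claim follows from continuity and compactness of sublevel sets. ∎

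**Remark 2.** The limit law of annealing can also be recovered. Suppose the probability measures with density proportional to $e^{-F/\vartheta}$ converge weakly to $\pi$ as $\vartheta\to0$. For fixed $n$ and large $M$ we have $\ell_0=M$. With probability at least $1-4^{-M}$, the surveys then give an estimate $\hat F$ of $F$ on $[-M,M]^{nd}$ with error at most $CM^34^{-M}$.

Let agent 1 sample from the density proportional to $\exp(-4^M\hat F/M^4)$ on this box and flood the sample. This density is within a factor $e^{C/M}$ of the Gibbs density conditioned on the box. By tightness, the samples converge weakly to $\pi$.

### C. Optimality of the Rate

Let $\mathcal E(n,k)$ be the minimax expected gap over normalized games and admissible noise, for algorithms with $k$ queries per agent and unlimited communication.

**Theorem 3.** For all $n\ge2$ and $k\ge1$,

$$c\,\mathcal R(n,k)\le\mathcal E(n,k)\le C\log_2^C(nk)\,\mathcal R(n,k).$$

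Suppose instead that each agent's queries depend only on its own observations and on possibly shared random seeds. Then the worst-case expected gap is at least $ck^{-1/(d+1)}$, even if the output uses all observations.

*Proof. Upper bound.* Let $A=C'\log_2^{C'}(nk)$ with $C'$ large, and let $\epsilon$ be the power of $4$ in $[A\mathcal R,4A\mathcal R)$. If $\epsilon\ge1$, output $0$. Otherwise $\mathcal Q(n,\epsilon)\le3k/A$ and $\kappa\le\log_2(nk)$, so Theorem 2 applies within the budget.

*Hidden wells.* The lower bounds use the classical method of hiding a small well; compare [13], [16].

Let $G(x)=\gamma(\|x\|)$, where $\gamma$ is smooth, vanishes on $[0,\sqrt d]$, and has $0\le\gamma''\le\frac12$, with $\gamma''=\frac12$ for large arguments. For $q\in\{d,2d\}$, fix a smooth $\varphi:\mathbb R^q\to[0,c_0]$ supported in the open unit ball, with $\varphi(0)=c_0>0$, $\|\nabla\varphi\|\le1$ and $\|\nabla^2\varphi\|\le\frac12$.

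For an integer $N\ge4$, split $[-\frac13,\frac13]^q$ into $N^q$ cubes of half-side $s=1/(3N)$. For each centre $\omega$ and $0<a\le s$, put

$$\phi_\omega(z)=as\,\varphi\big((z-\omega)/s\big).$$

These wells have disjoint supports, depth $c_0as$, gradient norm at most $a$, and Hessian norm at most $\frac12$. Let the noise be independent $N(0,I_{2d}/(2d))$.

Let $\mathbb P_\omega$ and $\mathbb P_0$ be the laws of a run with and without the well. Suppose the affected costs receive at most $T$ queries. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)$ is at most $da^2$ times the $\mathbb P_0$-expected number of these queries that fall in the well. Its average over $\omega$ is therefore at most $da^2T/N^q$.

For statistics $S_\omega\in[0,1]$ with $\sum_\omega S_\omega\le1$, the inequalities of Pinsker and Jensen give

$$N^{-q}\sum_\omega\mathbb E_\omega S_\omega\le\frac14+\sqrt{\frac{da^2T}{2N^q}}\le\frac12\qquad\text{if }8da^2T\le N^q.\tag{10}$$

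*First term.* Take $q=2d$, $n_1=\lfloor n/2\rfloor$ and $\omega=(\omega',\omega'')$. Let $g_i=G(x)-\phi_\omega(x,y)$ for $i\le n_1$, and $g_i=G(x)$ otherwise.

Place the first $n_1$ agents at $\omega'$ and the others at $(n\omega''-n_1\omega')/(n-n_1)\in[-1,1]^d$. This attains $F^*=-c_0asn_1/n$, so the game is normalized.

Let $S_\omega$ be the fraction of agents $i\le n_1$ for which the output pair $(x_i,\bar x)$ lies in the well. The gap is at least $c_0as(1-S_\omega)/3$. Use (10) with $T=nk$, $a=s$ and $N=\max\{4,\lceil(dnk)^{1/(2d+2)}\rceil\}$. This gives the bound $c(nk)^{-1/(d+1)}$.

*Second and third terms.* Take $q=d$ and $g_i=G(x)-\phi_{\omega_i}(x)$, with independent uniform $\omega_i$. The gap is at least $c_0as$ times the fraction of agents that miss their wells.

For each $i$, condition on the other wells and use (10) with $T=k$. The choice $a=s$, $N=\max\{4,\lceil(dk)^{1/(d+2)}\rceil\}$ gives $ck^{-2/(d+2)}$. The choice $N=4$, $a=1/(12\sqrt{dk})$ gives $ck^{-1/2}$.

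*Separate learning.* In the first construction, give agent $i\le n_1$ the centre $(\omega_i',\omega'')$, with all $\omega_i'$ and $\omega''$ independent and uniform. The other agents can again produce the aggregate $\omega''$, so $F^*$ is unchanged.

Fix $i\le n_1$ and all $\omega_j'$ with $j\ne i$. Compare with the law $\mathbb P_{0,\omega''}$ in which only agent $i$'s well is removed. Under this law, the distribution of agent $i$'s queries does not depend on $\omega''$. Hence the divergence, averaged over $(\omega_i',\omega'')$, is at most $da^2k/N^{2d}$.

Under the same law, $\hat x_i$ lies in the projection of its well with average probability at most $N^{-d}\le\frac14$. The computation in (10), with $T=k$, $a=s$ and $N=\max\{4,\lceil(dk)^{1/(2d+2)}\rceil\}$, shows that agent $i$ misses its well with probability at least $\frac12$. Summing over $i$ gives $ck^{-1/(d+1)}$. ∎

**Remark 3.** All these games satisfy [12, Assumptions 2 and 3] with common function $G$. Those stronger assumptions therefore do not allow a better rate.

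## V. Example

The electric vehicle model of [12] has $d=1$ and

$$g_i(x,y)=\frac{a_i}{1+e^{-(x-b_i)}}+c_i\log\big(1+(x-d_i)^2\big)+\lambda_i(x-y)^2,$$

with $a_i,c_i,\lambda_i>0$. When the $\lambda_i$ differ, the differences between the agents' gradients are unbounded, so the dissimilarity condition of [12] fails. The gradients are nevertheless Lipschitz, and $F$ is coercive. Corollary 1 gives almost sure convergence to the set of social optima, with gap $O(k^{-1/2}\log^Ck)$.

Now let each resident choose two times, so that $d=2$, and allow arbitrary smooth costs. Separate learning has worst-case gap at least $ck^{-1/3}$ for every population size. Up to logarithms, Algorithm 1 attains $(nk)^{-1/3}+k^{-1/2}$, which is of order $k^{-1/2}$ once $n\ge\sqrt k$.

## VI. Conclusion

We determined the minimax rate for the social optimum of smooth non-convex cooperative aggregative games, jointly in $n$ and $k$ and up to logarithms. A distributed algorithm attains it, and a restarted version converges almost surely.

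The optimality concerns gradient queries. Unlike annealing, the algorithm shares approximations of the agents' costs, and its local computation is quasi-polynomial in $n/\epsilon$. The logarithmic factors and the dependence of the constants on $d$ have not been optimized.

## Appendix: Proof of Proposition 1

We cover the feasible profiles by few linear programs whose solutions can be rounded to exactly feasible profiles. Three ingredients come from earlier work:

- Rounding a basic solution is the Shapley–Folkman argument [7].
- Dissociated sets and progressions in subset sums are standard in additive combinatorics [19]. Related repair and covering arguments for integer programs appear in [20], [21].
- Step 3 adapts the disambiguation of partial concept classes by Alon, Hanneke, Holzman and Moran [22].

Round each $f_i$ to $\epsilon\mathbb Z$ and double $\delta$. Then $e_i=u_i-f_i$ satisfies $|e_i|\le\delta$. Put

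$$a_i(z)=(z,f_i(z))/\epsilon\in\mathbb Z^{d+1},\qquad H=3d/\epsilon,$$

so that $\|a_i(z)\|_\infty\le H$. Let $\mathcal B$ be the set of vectors in $\mathbb Z^{d+1}$ with sup norm at most $2H$, and set

$$\rho=\lceil(d+1)\log_2(4nH+1)\rceil,\qquad J=2\rho+1,\qquad m=2J(\rho+1).$$

Sums of at most $n$ vectors of $\mathcal B$ take at most $2^\rho$ values. Also $\rho=O(\kappa)$, $m=O(\kappa^2)$ and $\log|X|=O(\kappa)$.

A *partial profile* $T$ assigns points $T_i\in X$ to a set $\operatorname{dom}T$ of agents. Write $a(T)=\sum_{i\in\operatorname{dom}T}a_i(T_i)$. For $b\in\mathcal B$, call $T$ a *$b$-absorber* if $|\operatorname{dom}T|=m$ and, for every integer $\tau$ with $|\tau|\le J$, some $T'$ with the same domain has $a(T')=a(T)+\tau b$.

**Step 1: finding absorbers.** Suppose each of $m$ agents has two points $z_i,z_i'$ with $v_i=a_i(z_i')-a_i(z_i)\ne0$. We claim that one of the $2^m$ resulting partial profiles is a $v_j$-absorber for some $j$.

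Number these agents $1,\dots,m$, and let $\Sigma_j$ be the set of subset sums of $v_1,\dots,v_j$. Suppose $\Sigma_{j-1}$ contains no progression of $2J+1$ terms with difference $v_j$. It then splits into at least $|\Sigma_{j-1}|/(2J)$ maximal progressions with that difference. Each contributes a new element to $\Sigma_j=\Sigma_{j-1}\cup(\Sigma_{j-1}+v_j)$.

If this happened for every $j$, we would have $|\Sigma_m|\ge(1+1/(2J))^m\ge2^{\rho+1}$, which is impossible. So such a progression exists for some $j$. The choice of points realizing its middle term is a $v_j$-absorber.

**Step 2: reserves.** Let $\langle b_1,\dots,b_r\rangle$ be the set of combinations with coefficients in $\{-1,0,1\}$. For $r=0$ it is $\{0\}$.

A *reserve* is a list of vectors $b_1,\dots,b_r$ with $b_j\notin\langle b_1,\dots,b_{j-1}\rangle$, together with a $b_j$-absorber for each $j$, on disjoint domains. The $2^r$ subset sums of the $b_j$ are distinct, since an equality would violate this condition at the largest index where the subsets differ. Hence $r\le\min\{n,\rho\}$.

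Given a reserve, let $R$ be the union of its domains and $\mathcal S=\langle b_1,\dots,b_r\rangle$. Call a partial profile outside $R$ *free* if none of its restrictions is a $b$-absorber with $b\notin\mathcal S$. Restrictions of free partial profiles are free.

For any $\boldsymbol x\in X^n$, take a longest reserve whose absorbers are restrictions of $\boldsymbol x$. Then $\boldsymbol x$ is free outside $R$, since otherwise the reserve could be extended.

**Step 3: describing a free profile by few entries.** Fix a reserve. Call $z,z'$ *far for agent $i$* if $a_i(z)-a_i(z')\notin\mathcal S$. A *cube* is a possibly empty set of agents with an unordered far pair for each. Its *vertices* are the partial profiles that choose one point from each pair.

For $T$ outside $R$, let $\Phi(T)$ count the cubes outside $R\cup\operatorname{dom}T$ such that the union of $T$ with every vertex is free. The empty cube shows that $\Phi(T)\ge1$ when $T$ is free. By Step 1, every counted cube has fewer than $m$ agents. Thus

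$$\Phi(\emptyset)\le(1+n|X|^2)^m.$$

Let $i\notin R\cup\operatorname{dom}T$, and let $T+(i,z)$ extend $T$ by assigning $z$ to $i$. If $z,z'$ are far for $i$, then

$$\Phi(T+(i,z))+\Phi(T+(i,z'))\le\Phi(T).\tag{11}$$

Indeed, a cube counted by either term on the left avoids $i$ and is counted on the right. A cube counted by both yields one more cube on the right, obtained by adjoining agent $i$ with the pair $\{z,z'\}$.

By (11), the set

$$Z_i(T)=\{z\in X:\Phi(T+(i,z))>\Phi(T)/2\}$$

contains no far pair.

Now let $\boldsymbol x$ be free outside $R$, and start from $T=\emptyset$. While some $i\notin R\cup\operatorname{dom}T$ has $x_i\notin Z_i(T)$, add $(i,x_i)$ to $T$. Each addition at least halves $\Phi$, and $\Phi$ stays at least $1$. The process therefore stops with

$$|\operatorname{dom}T|\le m':=m\log_2(1+n|X|^2)=O(\kappa^3).$$

**Step 4: the linear programs.** A *description* $\theta$ consists of a reserve, a partial profile $T$ outside $R$ with at most $m'$ entries, and a vector $t\in\{-n,\dots,n\}^r$. The number of descriptions is at most

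$$(\rho+1)\big(2^\rho(n|X|)^m\big)^\rho(1+n|X|)^{m'}(2n+1)^\rho\le\exp(C\kappa^4).$$

For $i\in R\cup\operatorname{dom}T$, let $Z_i$ contain only the assigned point. For the other agents let $Z_i=Z_i(T)$. Discard $\theta$ if some $Z_i$ is empty.

Let $B$ be the matrix with columns $b_j$. Since $Z_i$ contains no far pair, we can fix $z_i^0\in Z_i$ and maps $c_i:Z_i\to\{-1,0,1\}^r$, independently of $t$, such that

$$a_i(z)=a_i(z_i^0)+Bc_i(z).$$

Put $a_\theta=a(\boldsymbol z^0)+Bt$, and let $f_\theta$ be $\epsilon$ times its last coordinate. Below, $\mu_i$ ranges over probability distributions on $Z_i$, and $\mu_i(\cdot)$ denotes expectation. Keep $\theta$ only if the first $d$ coordinates of $a_\theta$ equal $ny/\epsilon$ and the equation $\sum_i\mu_i(c_i)=t$ has a solution. For each kept $\theta$, define

$$P_\theta=\min_\mu\Big\{\sum_i\mu_i(e_i)+2n\delta\Big\|\sum_i\mu_i(c_i)-t\Big\|_1\Big\}.$$

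Let $U=\min\{\sum_iu_i(x_i):\boldsymbol x\in X^n,\ \bar x=y\}$. We claim that

$$0\le U-\min_\theta(f_\theta+P_\theta)\le2\delta\min\{n,\rho(m+1)\}.\tag{12}$$

For the left inequality, apply Steps 2 and 3 to a minimizer $\boldsymbol x$, and put $t=\sum_ic_i(x_i)$. Then $a_\theta=a(\boldsymbol x)$, so $\theta$ is kept. Point masses at the $x_i$ show that $f_\theta+P_\theta\le U$.

For the right inequality, take any kept $\theta$ and a minimizing $\mu$. We have $P_\theta\le n\delta$ and $\sum_i\mu_i(e_i)\ge-n\delta$. Hence $t'=\sum_i\mu_i(c_i)$ satisfies $\|t'-t\|_1\le1$.

Replace $\mu$ by an optimal basic solution of the linear program that minimizes $\sum_i\mu_i(e_i)$ subject to $\sum_i\mu_i(c_i)=t'$. This program has $n+r$ equality constraints, so at most $r$ of the $\mu_i$ are not point masses. Choose $z_i$ in the support of $\mu_i$. The integer vector $\tau=t-\sum_ic_i(z_i)$ then satisfies

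$$\|\tau\|_\infty\le2r+1\le J,\qquad a(\boldsymbol z)=a_\theta-B\tau.$$

The profile $\boldsymbol z$ contains every absorber of the reserve. For each $j$, change the $j$-th absorber so as to add $\tau_jb_j$. The resulting profile $\boldsymbol x$ has $a(\boldsymbol x)=a_\theta$. Hence $\bar x=y$ and $\sum_if_i(x_i)=f_\theta$.

For all but at most $\min\{n,r(m+1)\}$ agents, $\mu_i$ is the point mass at $x_i$. Each remaining agent adds at most $2\delta$ to $\sum_ie_i(x_i)-\sum_i\mu_i(e_i)$. This proves (12).

**Step 5: the tariffs.** By the minimax theorem,

$$P_\theta=\max_{\|\lambda\|_\infty\le2n\delta}\ \sum_i\min_{z\in Z_i}\big[e_i(z)+\lambda^\top(c_i(z)-t/n)\big].$$

Restrict $\lambda$ to the $(4n^2+1)^r$ points of $(\delta/n)\mathbb Z^r$ in this box. Since $\|c_i(z)-t/n\|_\infty\le2$, the maximum falls by at most $2r\delta$. For each such $\lambda$, define a tariff by

$$\psi_i(z)=f_\theta/n-f_i(z)+\lambda^\top(c_i(z)-t/n)\quad\text{for }z\in Z_i,$$

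and $\psi_i(z)=+\infty$ otherwise.

Let $\Pi_\theta$ be the set of these tariffs, and let $\mathcal P$ consist of the $\Pi_\theta$ for kept $\theta$. This family does not depend on the $u_i$. Dividing (12) and the grid error by $n$ gives the stated bound.

Finally, absorbers, freeness and $\Phi$ can be computed by enumerating partial profiles and cubes on at most $m$ agents. Each description then needs one linear feasibility test. The total work is at most $\exp(C\kappa^4)$. ∎
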